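\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\Pol}{Pol}
\DeclareMathOperator{\Inv}{Inv}
\newcommand{\AP}{\mathsf{AP}}
\newcommand{\clL}{\mathsf{L}}
\newcommand{\clU}{\mathsf{\Omega(1)}}
\newcommand{\clI}{\mathsf{I}}
\newcommand{\clN}{\mathsf{N}}
\newcommand{\clC}{\mathsf{C}}
\newcommand{\vect}[1]{\mathbf{#1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Short proofs for the Galois theory of analogical classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A classifier is analogy-preserving if inference by analogical proportions is sound for it. Couceiro and Lehtonen characterized the sets of functions definable by analogical constraints, and they determined the analogy-preserving functions for the 25 pairs formed from five Boolean models of analogy.

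We prove both results directly from the definitions. The characterization follows from an identity valid for any family of relational constraints. The Boolean classification follows from a single argument for all pairs: the functions in question are affine, and the image of a relation under an affine function is a translate of a sumset.
\end{abstract}

\maketitle

\section{Introduction and motivation}

Analogical inference predicts the label of an object from the labels of three others. If four objects form an analogical proportion $a:b::c:d$ in every attribute, then their labels are expected to form one as well. Whether this is sound depends on the labelling function, and also on the models of analogy chosen for attributes and for labels.

Couceiro, Hug, Prade and Richard~\cite{CHPR} used the algebraic normal form to show that, for the minimal Boolean model, the inference is sound exactly for the affine functions. Nominal attributes were considered in~\cite{CLMPR}, and real-valued ones more recently in~\cite{CLCB}. Couceiro and Lehtonen~\cite{CL} let the two models vary and obtained two principal results. The first describes, over arbitrary sets, the classes of functions definable by analogical constraints \cite[Theorem~9]{CL}. The second lists the analogy-preserving functions for all pairs of five Boolean models \cite[Table~1]{CL}. (Our numbering and comparisons refer to the arXiv version of that paper.)

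In this paper we give simpler proofs of both results, with no added hypotheses. For the first (Theorem~\ref{thm:galois}), we identify the local closure of~\cite{CL} with the Galois closure. This replaces two separation arguments by one identity and makes explicit that the stability condition in the statement is redundant. The original proof is already short, so the gain here is modest.

The larger simplification concerns the second result (Theorem~\ref{thm:table}). The proof in~\cite{CL}, the only one we know of, is divided into ten propositions. It uses 24 counterexample matrices, lemmas on duality and on substitution of constants, the polynomial representation of Boolean functions, the list of minimal Boolean clones, and the relational description of the affine clone. We need none of these. One lemma shows that only affine functions can occur, and one computation decides which of them do. No result from the literature is assumed in any of our proofs.

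\section{Functions and relational constraints}

We use the language of relational constraints, due to Pippenger~\cite{Pippenger} and extended by Couceiro and Foldes~\cite{CF05,CF09}. Throughout, $A$ and $B$ are nonempty sets, possibly infinite, and $\mathcal{F}_{AB}$ is the set of all maps $A^n \to B$ with $n \geq 1$.

For a relation $R \subseteq A^m$ and a matrix $D$ with $m$ rows, write $D \prec R$ if every column of $D$ lies in $R$. If $f$ is $n$-ary and $D$ has $n$ columns, then $fD \in B^m$ is the result of applying $f$ to each row. Let $fR$ be the set of all such $fD$ with $D \prec R$.

A \emph{constraint} is a pair $(R,T)$ with $R \subseteq A^m$ and $T \subseteq B^m$, and $f$ \emph{preserves} it if $fR \subseteq T$. We write $\Pol \mathcal{Q}$ for the set of functions preserving all constraints in $\mathcal{Q}$, and $\Inv \mathcal{C}$ for the set of constraints preserved by all functions in $\mathcal{C}$. A set $\mathcal{C}$ is \emph{definable by constraints from $\mathcal{Q}$} if $\mathcal{C} = \Pol \mathcal{Q}_0$ for some $\mathcal{Q}_0 \subseteq \mathcal{Q}$.

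Let $C_1$ and $C_2$ be \emph{clones} on $A$ and $B$, that is, composition-closed sets of operations containing the projections. A constraint $(R,T)$ is a \emph{$(C_1,C_2)$-constraint} if $gR \subseteq R$ for all $g \in C_1$ and $hT \subseteq T$ for all $h \in C_2$. A set $\mathcal{C} \subseteq \mathcal{F}_{AB}$ is a \emph{$(C_1,C_2)$-clonoid} if it contains all composites
\[
f(g_1,\dots,g_n) \quad\text{and}\quad h(f_1,\dots,f_n)
\qquad (f, f_i \in \mathcal{C},\ g_i \in C_1,\ h \in C_2).
\]
When both clones consist of projections only, every constraint is a $(C_1,C_2)$-constraint, and the clonoids are called \emph{minions}.

\section{Models of analogy}

Fix families $\mathcal{A}_A$ and $\mathcal{A}_B$ of quaternary relations on $A$ and $B$, whose members we call \emph{analogies}. In~\cite{CL} they come from Anti\'c's framework~\cite{Antic}, but any families will do here.

\begin{definition}[\cite{CHPR,CL}]
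Let $R \in \mathcal{A}_A$ and $S \in \mathcal{A}_B$. A triple $(a,b,c) \in B^3$ is \emph{$S$-solvable} if $(a,b,c,x) \in S$ for some $x$. A function $f \in \mathcal{F}_{AB}$ is \emph{analogy-preserving} relative to $(R,S)$ if $S$ contains every member of $fR$ that begins with an $S$-solvable triple. These functions form the set $\AP(R,S)$.
\end{definition}

Let $S'$ be $S$ together with all quadruples that begin with a triple that is not $S$-solvable. As observed in~\cite{CL}, the definition simply says $fR \subseteq S'$, so
\[
\AP(R,S) = \Pol(R,S').
\]
The pairs $(R,S')$ with $R \in \mathcal{A}_A$ and $S \in \mathcal{A}_B$ are the \emph{analogical constraints}.

\begin{example}\label{ex:models}
Regard $\{0,1\}$ as the two-element field, and write quadruples as words. The five Boolean models of \cite[Example~5]{CL}, attributed there to Anti\'c, are
\begin{align*}
R_1 &= \{ abcd \mid a = b \Rightarrow c = d \}, \\
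R_2 &= R_4 \cup \{0100, 1000\}, \\
R_3 &= R_4 \cup \{1011, 0111\}, \\
R_4 &= \{ aabb,\ abab \mid a,b \in \{0,1\} \}, \\
R_5 &= R_4 \cup \{0110, 1001\} = \{ abcd \mid a + b = c + d \}.
\end{align*}
Here $R_4$ is the minimal model of Miclet and Prade~\cite{MP}, $R_5$ is Klein's model~\cite{Klein}, and $R_1 = R_2 \cup R_3 \cup R_5$. The unsolvable triples are $011$ for $R_2$, $100$ for $R_3$, and both of these for $R_4$; there are none for $R_1$ and $R_5$. Hence $R'_1 = R_1$, $R'_5 = R_5$, and
\begin{gather*}
R'_2 = R_1 \setminus \{1011, 1001\}, \qquad
R'_3 = R_1 \setminus \{0100, 0110\}, \\
R'_4 = R_1 \setminus \{0100, 1011\}.
\end{gather*}
In particular,
\begin{equation}\label{eq:sandwich}
R_4 \subseteq R_i \subseteq R'_i \subseteq R_1 \qquad (1 \leq i \leq 5).
\end{equation}
\end{example}

\section{Galois closed sets of analogical classifiers}

We first recall the closure condition of~\cite{CL}, giving a name to its premise.

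\begin{definition}\label{def:local}
Let $\mathcal{Q}$ be a set of constraints and let $\mathcal{C} \subseteq \mathcal{F}_{AB}$. A \emph{locality} is a matrix $D$ such that $D \prec R$ for some $(R,T) \in \mathcal{Q}$. Let $\mathcal{C}^*$ be the set of all $f \in \mathcal{F}_{AB}$ such that each locality $D$, with as many columns as $f$ has arguments, satisfies at least one of the following:
\begin{enumerate}[label=\upshape(L\arabic*)]
\item\label{L1} $fD = gD$ for some $g \in \mathcal{C}$;
\item\label{L2} $fR \subseteq T$ for all $(R,T) \in \mathcal{Q} \cap \Inv \mathcal{C}$ with $D \prec R$.
\end{enumerate}
The set $\mathcal{C}$ is \emph{$\mathcal{Q}$-locally closed} if $\mathcal{C}^* \subseteq \mathcal{C}$. When $\mathcal{Q}$ is the set of all analogical constraints, we say \emph{analogically locally closed}. When it is the set of all analogical $(C_1,C_2)$-constraints, we say \emph{$(C_1,C_2)$-analogically locally closed}.
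\end{definition}

The next identity condenses the two separation arguments of~\cite{CL}.

\begin{proposition}\label{prop:closure}
For any $\mathcal{Q}$ and $\mathcal{C}$, we have $\mathcal{C}^* = \Pol(\mathcal{Q} \cap \Inv \mathcal{C})$. Consequently, $\mathcal{C}$ is $\mathcal{Q}$-locally closed if and only if it is definable by constraints from $\mathcal{Q}$.
\end{proposition}

\begin{proof}
Put $\mathcal{P} := \mathcal{Q} \cap \Inv \mathcal{C}$. A function in $\Pol \mathcal{P}$ always satisfies~\ref{L2}. Conversely, if $f \in \mathcal{C}^*$, $(R,T) \in \mathcal{P}$ and $D \prec R$, then either alternative gives $fD \in T$. Thus $\mathcal{C}^* = \Pol \mathcal{P} \supseteq \mathcal{C}$.

So if $\mathcal{C}^* \subseteq \mathcal{C}$, then $\mathcal{P}$ defines $\mathcal{C}$. If some $\mathcal{Q}_0 \subseteq \mathcal{Q}$ defines $\mathcal{C}$, then $\mathcal{Q}_0 \subseteq \mathcal{P}$, whence $\mathcal{C}^* \subseteq \Pol \mathcal{Q}_0 = \mathcal{C}$.
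\end{proof}

\begin{theorem}[{\cite[Theorem~9]{CL}}]\label{thm:galois}
Let $C_1$ and $C_2$ be clones on nonempty sets $A$ and $B$, and let $\mathcal{C} \subseteq \mathcal{F}_{AB}$.
\begin{enumerate}[label=\upshape(\roman*)]
\item $\mathcal{C}$ is definable by analogical $(C_1,C_2)$-constraints exactly when it is a $(C_1,C_2)$-clonoid and is $(C_1,C_2)$-analogically locally closed.
\item $\mathcal{C}$ is definable by analogical constraints exactly when it is a minion and is analogically locally closed.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:closure}, definability is equivalent to local closure alone. For~(i), it remains to see that a set $\mathcal{C}$ defined by $(C_1,C_2)$-constraints is a clonoid. This is the easy half of a theorem of~\cite{CF09}, and the verification is as follows. Let $(R,T)$ be a defining constraint and $D \prec R$. For $f, f_i \in \mathcal{C}$, $g_i \in C_1$ and $h \in C_2$ of suitable arities, we have $g_iD \in R$ and $f_iD \in T$, so
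\begin{align*}
f(g_1,\dots,g_n)D &= f(g_1D,\dots,g_nD) \in fR \subseteq T, \\
h(f_1,\dots,f_n)D &= h(f_1D,\dots,f_nD) \in hT \subseteq T.
\end{align*}
Statement~(ii) is~(i) for the clones of projections.
\end{proof}

\section{Uniform description of Boolean analogical classifiers}

As in~\cite{CL}, let $\clC$ be the class of constant Boolean functions. Adding the projections to $\clC$ gives $\clI$, adding the negated projections gives $\clN$, and $\clU := \clI \cup \clN$. The class $\clL$ consists of the \emph{affine} functions $c + c_1x_1 + \dots + c_nx_n$. For $X, Y \subseteq \{0,1\}^4$, put $X + Y := \{ x + y \mid x \in X,\ y \in Y \}$ and $\overline{X} := 1111 + X$.

By~\eqref{eq:sandwich}, all 25 classes $\AP(R_i,R_j)$ lie in the single class $\Pol(R_4,R_1)$, so we begin there. Preservation of $(R_4,R_1)$ is the \emph{term condition} of universal algebra in another notation. The next lemma is therefore a form of the classical fact that two-element abelian algebras have only affine operations (see \cite{BM,HM} for background). Its proof is the familiar one by discrete derivatives.

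\begin{lemma}\label{lem:affine}
Every function in $\Pol(R_4,R_1)$ is affine.
\end{lemma}

\begin{proof}
Let $f \in \Pol(R_4,R_1)$ be $n$-ary, let $\vect{e}_k$ be the $k$-th unit vector, and let $\vect{x} \in \{0,1\}^n$ have $x_k = 0$. Consider the matrix with rows $\vect{0}, \vect{e}_k, \vect{x}, \vect{x} + \vect{e}_k$ and the matrix with rows $\vect{x}, \vect{x} + \vect{e}_k, \vect{0}, \vect{e}_k$. In both, column $k$ is $0101$ and the other columns have the form $aabb$. So $f$ maps both into $R_1$, which means that
\[
f(\vect{0}) = f(\vect{e}_k) \iff f(\vect{x}) = f(\vect{x} + \vect{e}_k).
\]
Hence $f(\vect{x} + \vect{e}_k) = f(\vect{x}) + c_k$, where $c_k := f(\vect{0}) + f(\vect{e}_k)$. Starting from $\vect{0}$ and switching on one coordinate at a time, we get $f(\vect{y}) = f(\vect{0}) + \sum_k c_k y_k$ for all $\vect{y}$.
\end{proof}

\begin{proposition}\label{prop:criterion}
Let $R, T \subseteq \{0,1\}^4$ satisfy $R_4 \subseteq R$ and $R_4 \subseteq T \subseteq R_1$. Then $\Pol(R,T)$ consists precisely of the constants together with
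\begin{enumerate}[label=\upshape(\alph*)]
\item\label{a} the projections, if $R \subseteq T$;
\item\label{b} the negated projections, if $\overline{R} \subseteq T$;
\item\label{c} the affine functions depending on two or more variables, if $R \subseteq R_5 \subseteq T$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:affine}, we need only consider a function $f$ that is the sum of a constant $e$ and $k$ distinct variables. Then
\[
fR = eeee + \underbrace{R + \dots + R}_{k},
\]
which settles the cases $k = 0$ and $k = 1$. Let $k \geq 2$. If $R \subseteq R_5 \subseteq T$, then $fR \subseteq T$, because $R_5$ is a linear subspace containing $1111$.

Conversely, suppose that $fR \subseteq T$. Since $0000 \in R$ and $eeee + R_4 = R_4 \subseteq R$,
\[
R + R_4 \subseteq fR \subseteq T \subseteq R_1.
\]
Thus $T$ contains $0011 + 0101 = 0110$ and $0011 + 1010 = 1001$, and so $R_5 \subseteq T$. Given $abcd \in R$, add $(0,a+b,0,a+b) \in R_4$ to it. The sum $(a,a,c,a+b+d)$ lies in $R_1$, so $c = a+b+d$. Therefore $R \subseteq R_5$.
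\end{proof}

\begin{theorem}[{\cite[Table~1]{CL}}]\label{thm:table}
For the five models of Example~\ref{ex:models}, the classes $\AP(R_i,R_j)$ are as follows.
\[
\begin{array}{cccccc}
\toprule
 & j=1 & j=2 & j=3 & j=4 & j=5 \\
\midrule
i=1 & \clU & \clC & \clC & \clC & \clC \\
i=2 & \clU & \clI & \clN & \clC & \clC \\
i=3 & \clU & \clN & \clI & \clC & \clC \\
i=4 & \clL & \clU & \clU & \clL & \clL \\
i=5 & \clL & \clC & \clC & \clL & \clL \\
\bottomrule
\end{array}
\]
\end{theorem}

\begin{proof}
By~\eqref{eq:sandwich}, Proposition~\ref{prop:criterion} applies to every pair $(R_i,R'_j)$. Put $J_i := \{ j \mid R_i \subseteq R'_j \}$, and note that $1, i \in J_i$. The word $0100 \in R_2$ lies in $R'_j$ only for $j = 1,2$, the word $1011 \in R_3$ only for $j = 1,3$, and $R_1$ contains both words. Every $R'_j$ contains $R_4$, and it contains both $0110$ and $1001$ exactly for $j = 1,4,5$. Hence
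\[
J_1 = \{1\}, \quad J_2 = \{1,2\}, \quad J_3 = \{1,3\}, \quad J_4 = \{1,\dots,5\}, \quad J_5 = \{1,4,5\}.
\]
Condition~\ref{a} says that $j \in J_i$. Negation interchanges $R_2$ and $R_3$ and fixes the other models, so~\ref{b} is the same condition with $J_2$ and $J_3$ interchanged. Condition~\ref{c} says that $i \in \{4,5\}$ and $j \in J_5$. These three conditions give the table.
\end{proof}

\section{Conclusion and perspectives}

We have reproved the characterization of the classes definable by analogical constraints and the classification for the five Boolean models of~\cite{CL}. The first uses no property of analogies. The second uses the particular models only in its last step, so Proposition~\ref{prop:criterion} determines $\AP(R,S)$ for any Boolean models lying between $R_4$ and $R_1$. Indeed, for such an $S$ every triple $aac$ is solvable, and hence $S' \subseteq R_1$.

Lemma~\ref{lem:affine} relies on having two labels: knowing whether two values are equal then determines their difference. For larger label sets, the link with the term condition suggests studying analogical classifiers through the theory of abelian algebras. We have not pursued this here.

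\end{document}
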